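# The Optimal Gap-Dependent Exponent for Fixed-Budget Pure Exploration in Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to identify the best assortment of at most $K$ out of $N>K$ items from $T$ customers in the Multinomial Logit bandit (MNL-bandit), where no preference exceeds that of the no-purchase option. [Fang, 2022] states an error bound with exponents $T/(K^2H_1\log N)$ and $T/(K^2H_2\log N)$, for two gap-dependent hardness quantities $H_1$ and $H_2$. We determine, up to absolute constants, the best factors that can replace $K^2\log N$ uniformly over instances. If exploration uses assortments of size at most $m\le K$, the factor on $H_1$ is $\frac Km\big(1+\frac{\log N}{K^2}\big)$, and for $K\ge2$ the factor on $H_2$ is $\frac Km$. In particular, both factors are constant when $m=K\ge\sqrt{\log N}$. We also give an instance on which Fang's algorithm does not meet its stated bound.

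## 1 Introduction

In the MNL-bandit problem [Rusmevichientong *et al.*, 2010; Agrawal *et al.*, 2019], a seller shows each customer a few items and observes which one, if any, is bought. In the fixed-budget version, the seller has $T$ customers to experiment on and must then name the assortment of at most $K$ items with the highest expected revenue. A market test of fixed length is a typical application.

[Fang, 2022] began the study of this version. That paper proposes FB-MNL-SAR, which explores with singleton assortments, and states the misidentification bound

$$e_T=O\Big(KN^2e^{-\Omega(T/(K^2H_1\log N))}+K^3e^{-\Omega(T/(K^2H_2\log N))}\Big).\tag{1}$$

Here $H_1$ measures how hard it is to rank the items, and $H_2$ how hard it is to decide which items are profitable.

How much of the factor $K^2\log N$ is needed? In ordinary bandits the logarithm is unavoidable [Carpentier and Locatelli, 2016], so one might expect the answer to be a power of $K$ times $\log N$. We show that the logarithm is instead an additive term, which shrinks as the capacity grows. For exploration with assortments of size at most $m\le K$, put

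$$\rho=\frac Km\Big(1+\frac{\log N}{K^2}\Big).$$

Our results assume $N>K$, preferences in $(0,1]$ and positive gaps.

- We give an algorithm with error $O\big(N^2e^{-\Omega(T/(\rho H_1))}+Ke^{-\Omega(mT/(KH_2))}\big)$ for every budget $T$. It needs no knowledge of the gaps (Theorem 1).
- We prove gap-dependent lower bounds, which [Fang, 2022] left open. In a guarantee valid for all instances, the factor $\rho$ cannot be improved by more than a constant, and for $K\ge2$ neither can $K/m$ (Theorem 2 and Corollary 1).
- We show that for $K=2$, FB-MNL-SAR can miss the exponent in (1) by a factor $\Omega(N/\log N)$ (Proposition 1). The rate (1) is nevertheless attainable with singletons, by Theorem 1.

| | Factor on $H_1$ | Factor on $H_2$ ($K\ge2$) |
|---|---|---|
| Stated in [Fang, 2022], $m=1$ | $K^2\log N$ | $K^2\log N$ |
| Optimal for $m=1$ | $K+(\log N)/K$ | $K$ |
| Optimal for $m=K$ | $1+(\log N)/K^2$ | $1$ |

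## 2 Related Work

Fixed-budget algorithms for ordinary bandits include successive accepts and rejects [Bubeck *et al.*, 2013] and sequential halving [Karnin *et al.*, 2013]. Both lose a logarithm of the number of arms in the exponent. [Carpentier and Locatelli, 2016] proved this loss necessary for best-arm identification, and [Degenne, 2023] studied such losses in general identification problems.

Apart from [Fang, 2022], the closest work on MNL-bandits concerns fixed confidence. [Karpov and Zhang, 2022] define a weighted sum $H'$ of inverse squared gaps and prove sample bounds $\tilde O(K^2H')$ and $\Omega(H'/K^2)$. [Yang, 2021] obtains the sum of inverse squared revenue gaps, up to logarithms and an additive term. [Lee and Oh, 2026] treat linear utilities in terms of the smallest revenue gap.

These upper bounds can all be of order $K^2\max\{H_1,H_2\}$ or more. This happens, for example, when all rewards are $1$, $K$ preferences are $1$ and the rest are $1/2$. The reduction of [Balagopalan *et al.*, 2026] transfers fixed-confidence bounds to a fixed budget, at a further cost logarithmic in the budget.

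Our algorithm borrows several tools:

- offering in epochs [Agrawal *et al.*, 2019];
- grouping items by rough preference estimates [Yang, 2021];
- next-fit packing [Coffman *et al.*, 1980];
- elimination of a constant fraction of items per round [Even-Dar *et al.*, 2006; Karnin *et al.*, 2013].

The main new ingredient is Revenue-EST, a subroutine that keeps an estimate of the optimal revenue accurate at very low cost.

## 3 Problem Setting and Preliminaries

An instance has $N$ items, a capacity $K<N$, known rewards $\mathbf r\in[0,1]^N$ and unknown preferences $\mathbf v\in(0,1]^N$. Write $V(S)=\sum_{i\in S}v_i$. A customer offered $S$ buys $i\in S$ with probability $v_i/(1+V(S))$, and otherwise buys nothing. The expected revenue is

$$R(S,\mathbf v)=\frac{\sum_{i\in S}r_iv_i}{1+V(S)}.$$

Let $S^*$ maximize it over $|S|\le K$, and let $\theta=R(S^*,\mathbf v)$.

For $1\le m\le K$, an *$m$-algorithm* offers at most $T$ assortments of size at most $m$, adaptively and possibly at random. It then returns a set $\hat S$ with $|\hat S|\le K$. Its error is $e_T=\mathbb P[\hat S\ne S^*]$. The case $m=K$ is the unrestricted problem.

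The *advantage score* of item $i$ is $\eta_i=v_i(r_i-\theta)$. Let $\eta_{(1)}\ge\dots\ge\eta_{(N)}$ be the sorted scores, and define

$$\Delta_i=\begin{cases}\eta_i-\eta_{(K+1)}&\text{if }\eta_i\ge\eta_{(K)},\\ \eta_{(K)}-\eta_i&\text{otherwise,}\end{cases}\qquad\Gamma_i=|r_i-\theta|.$$

We assume that all these gaps are positive, which makes $S^*$ unique. The hardness quantities of [Fang, 2022], written $H_1^{(K)}$ and $H_2^{gap}$ there, are

$$H_1=\max_j\frac{j}{\Delta_{(j)}^2},\qquad H_2=\max_j\frac{j}{\Gamma_{(j)}^2}.$$

We index the gaps in increasing order, as in [Bubeck *et al.*, 2013], whose analysis Fang follows. All gaps are at most $1$, so $H_1\ge N$. We also use the larger quantities $\bar H_1=\sum_i\Delta_i^{-2}$ and $\bar H_2=\sum_i\Gamma_i^{-2}$.

Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants, and the constants in $O(\cdot)$ are absolute.

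## 4 Algorithmic Framework

For a preference vector $\mathbf w\ge0$ and $B\subseteq[N]$, let $\theta(\mathbf w,B)$ be the optimal revenue using at most $K$ items of $B$. Among the items of $B$ with $r_i>t$, let $\mathrm{Top}(\mathbf w,B,t)$ be the $K$ with the largest $w_i(r_i-t)$, or all of them if there are fewer. The identity

$$R(S,\mathbf w)-t=\frac{\sum_{i\in S}w_i(r_i-t)-t}{1+\sum_{i\in S}w_i}\tag{2}$$

gives the following standard fact.

**Lemma 1** [Rusmevichientong *et al.*, 2010; Karpov and Zhang, 2022]. *The value $\theta(\mathbf w,B)$ is the unique fixed point of the nonincreasing function*

$$F_{\mathbf w}(t)=\max_{S\subseteq B,\,|S|\le K}\ \sum_{i\in S}w_i(r_i-t)_+.$$

*It is nondecreasing in $\mathbf w$, and it is attained by $\mathrm{Top}(\mathbf w,B,\theta(\mathbf w,B))$.*

Let $\lambda=(\eta_{(K)})_+$. Since $\sum_{i\in S^*}\eta_i=\theta\le1$,

$$0\le\lambda\le1/K,\qquad\eta_i\ge\lambda\ge\eta_j\quad(i\in S^*,\ j\notin S^*).\tag{3}$$

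An item outside the top $K$ with $\eta_j\ge\lambda-x$ has $\Delta_j\le x$. Hence

$$\#\{j:\eta_j\ge\lambda-x\}\le K+H_1x^2\qquad(x\ge0).\tag{4}$$

By (3), the scores near the decision boundary are $O(1/K)$. A relative error $\gamma$ in a preference moves such a score by only $O(\gamma/K)$. If $\theta$ were known, this would make an elimination round $K^2$ times cheaper.

The same data, however, guarantee only an $O(\gamma)$ error in $\theta$. We therefore refine $\theta$ separately, by comparing only items of nearly equal preference. An error in $\theta$ almost cancels in such comparisons.

### 4.1 A Successive Elimination Algorithm

Let $\kappa=10^{-6}$, $Q=c_0T/\rho$ and $Q'=c_0mT/K$, where $c_0$ is a small absolute constant fixed in the proof. The algorithm *aborts*, returning $\emptyset$, if $Q<N$, if the budget runs out, or if a preference estimate exceeds $2$.

**Algorithm 1: Calibrate**

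1. Put $q_0=\lceil Q/N\rceil$, and split the items into $\lceil N/m\rceil$ blocks of size at most $m$.
2. Offer each block repeatedly, withdrawing an item after its $q_0$-th sale. Leave the block when it is empty or has produced $Kq_0$ no-purchases.
3. Let $M_i$ count the no-purchases seen while $i$ was on offer. Set $u_i=q_0/\max\{q_0,M_i\}\in[1/K,1]$.
4. Set $\underline v_i=(u_i/2-1/K)_+$, $\underline\theta=\theta(\underline{\mathbf v},[N])$ and $d_i=1/u_i+K(r_i-\underline\theta)_+$.

An *epoch* offers one assortment repeatedly until a no-purchase occurs. Each call of the next subroutine uses fresh customers.

**Algorithm 2: Sample$(B,q)$**

1. Put $\bar q=q+Q/N$ and $E_i=\lceil\bar qd_i\rceil$. Give item $i$ the size $\max\{u_i,1/m\}$.
2. Go through $B$ in decreasing order of $E_i$ and form groups, closing a group as soon as its total size reaches $1$. Each group has at most $m$ items and total size below $2$.
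3. Offer each group for as many epochs as its largest $E_i$.
4. Return $\hat v_i$, the average number of sales of $i$ over its first $E_i$ epochs.

**Algorithm 3: Revenue-EST$(A,s,t)$**

1. Put $n=32K4^s$, $J=\min\{s,\lfloor\frac32\log_2K\rfloor\}$ and $\ell_a=n/4^a$. Put $k_a=a^3$ if $K\le\log N$, and $k_a=1$ otherwise. Start with the list $L_0=A$ and the reserve $P=\emptyset$.
2. For $a=1,\dots,J$:
   - Obtain $\hat{\mathbf v}$ from Sample$(L_{a-1},\,Q/(K^2\ell_ak_a))$.
   - Split $L_{a-1}$ into classes by the value of $\lfloor\log_{1+\kappa}(\hat v_i+2^{-a})\rfloor$.
   - In each class with more than $\ell_a$ items, keep the $\ell_a$ with the largest $\hat v_i(r_i-t)$. Draw a uniformly random $K$-subset of these, independently across classes, and add it to $P$.
   - Keep the other classes whole. Let $L_a$ be the set of all kept items.
3. Add $L_J$ to $P$. Obtain $\hat{\mathbf v}$ from Sample$(P,Q/n)$ and return $\theta(\hat{\mathbf v},P)$.

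**Algorithm 4: FB-MNL-SE**

1. Run Calibrate. Set $A=[N]$, obtain $\hat{\mathbf v}$ from Sample$(A,Q/N)$, and set $t=\theta(\hat{\mathbf v},A)$.
2. Let $s_0\ge0$ be the least integer with $32K4^{s_0}\ge N$. For $s=s_0,s_0-1,\dots,1$, with $n=32K4^s$:
   - Obtain $\hat{\mathbf v}$ from Sample$(A,Q/(K^2n))$.
   - Keep in $A$ the $n/4$ items with the largest $\hat v_i(r_i-t)$.
   - Replace $t$ by Revenue-EST$(A,s,t)$.
3. Obtain $\hat{\mathbf v}$ from Sample$(A,Q'/K)$. Return $\mathrm{Top}(\hat{\mathbf v},A,\theta(\hat{\mathbf v},A))$.

**Theorem 1.** *For all $N>K\ge m\ge1$ and every budget $T$, FB-MNL-SE is an $m$-algorithm, and on every instance with positive gaps*

$$e_T\le CN^2\exp\Big(-\frac{cT}{\rho H_1}\Big)+CK\exp\Big(-\frac{c\,mT}{KH_2}\Big).$$

*Proof.* If $Q<N$, then $T/(\rho H_1)\le1/c_0$ and the bound is trivial for suitable $c,C$. So assume $Q\ge N$. We first let the algorithm run without a time limit, and bound the probability of overrunning the budget at the end.

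Put $\bar v_i=\max\{v_i,1/K\}$. Call item $i$ *$\gamma$-accurate* if

$$|\hat v_i-v_i|\le\min\{\gamma,1/2\}\,\bar v_i.$$

Such an item has $\hat v_i\le\frac32\bar v_i<2$, so it does not cause an abort.

**Lemma 2.**

*(a) If all items of $B$ are $\gamma$-accurate, then $|\theta(\hat{\mathbf v},B)-\theta(\mathbf v,B)|\le2\gamma$.*

*(b) If $i\in S^*$ and $j\notin S^*$ are $\gamma$-accurate and $\hat v_j(r_j-t)\ge\hat v_i(r_i-t)$, then*

$$\eta_i-\eta_j\le8\gamma/K+2\,|\hat v_i-\hat v_j|\,|t-\theta|.$$

*Proof.* We may assume $\gamma\le1/2$.

(a) Let $t=\theta(\mathbf v,B)$. For $S\subseteq B$ with $|S|\le K$, Lemma 1 gives

$$\sum_{i\in S}|\hat v_i-v_i|(r_i-t)_+\le\gamma(t+1)\le2\gamma.$$

So $|F_{\hat{\mathbf v}}(t)-t|\le2\gamma$. Since $F_{\hat{\mathbf v}}$ is nonincreasing, its fixed point is within $2\gamma$ of $t$.

(b) By (3), each $l\in\{i,j\}$ satisfies

$$|\hat v_l(r_l-\theta)-\eta_l|\le\gamma(|\eta_l|+1/K)\le\gamma(|\eta_l-\lambda|+2/K).$$

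Also $|\eta_i-\lambda|+|\eta_j-\lambda|=\eta_i-\eta_j$. Therefore

$$(1-\gamma)(\eta_i-\eta_j)-4\gamma/K\le\hat v_i(r_i-\theta)-\hat v_j(r_j-\theta)\le(\hat v_i-\hat v_j)(t-\theta).\qquad\square$$

#### Correctness and Probability of Calibrate and Sample

Calibrate takes at most $Nq_0+\lceil N/m\rceil Kq_0\le6QK/m$ steps.

While $i$ is on offer, the outcomes that are either a sale of $i$ or a no-purchase form an i.i.d. sequence with odds $v_i:1$. Hence $M_i$ is distributed as $\min\{Y,Kq_0\}$, where $Y$ is a sum of $q_0$ independent geometric variables on $\{0,1,\dots\}$ with mean $1/v_i\ge1$. After multiplication by $v_i$, these variables are sub-exponential with an absolute constant. Bernstein's inequality gives $|v_iY-q_0|\le q_0/2$ except with probability $2e^{-cq_0}$. So the event

$$\mathcal E=\{\bar v_i/2\le u_i\le2\bar v_i\text{ for all }i\}$$

fails with probability at most $2Ne^{-cQ/N}$. On $\mathcal E$ we have $\underline{\mathbf v}\le\mathbf v$, and so $\underline\theta\le\theta$.

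**Lemma 3.** *Sample$(B,q)$ uses at most $14\frac Km\bar q(|B|+K)$ epochs. On $\mathcal E$, conditionally on the history before the call:*

*(a) Each step ends its epoch with conditional probability at least $1/5$.*

*(b) Any $k$ fixed items of $B$ all fail to be $\gamma$-accurate with probability at most $2^k\exp(-\min\{kq\gamma^2,Q/N\}/544)$.*

*(c) If $S^*\subseteq B$ and $\gamma\le1$, then $\big|\sum_{i\in S^*}(\hat v_i-v_i)(r_i-\theta)\big|\ge\gamma$ with probability at most $2\exp(-qK\gamma^2/68)$.*

*Proof.* Since $u_i\le2\underline v_i+2/K$, Lemma 1 shows that $u_i(r_i-\underline\theta)_+$ sums to at most $4$ over any $K$ items. Thus $\sum_{i\in B}u_id_i\le5(|B|+K)$.

We have $E_i\le2\bar qd_i\le4K\bar q$, so the first group uses at most $4K\bar q$ epochs. A later group uses no more epochs than the smallest $E_i$ in the preceding group. That is at most the size-weighted sum of the $E_i$ in the preceding group. Item $i$ has size at most $(K/m)u_i$, and summing gives the epoch count.

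On $\mathcal E$, every group $G$ has $V(G)\le4$, which proves (a).

Let $X_i$ count the sales of $i$ in one epoch of $G$. Summing a geometric series gives $\mathbb E\,e^{\sum\xi_iX_i}=1/(1-z)$, where $z=\sum v_i(e^{\xi_i}-1)$, provided $z<1$. If all $|\xi_i|\le1/16$, then $|z|\le1/2$ and $z\le\sum v_i(\xi_i+\xi_i^2)$. Cauchy–Schwarz also gives $z^2\le16\sum v_i\xi_i^2$. Using $-\log(1-z)\le z+z^2$, we obtain

$$\log\mathbb E\,e^{\sum\xi_i(X_i-v_i)}\le17\sum v_i\xi_i^2.$$

Now take $\gamma\le1$ and coefficients $b_i$ with $|b_i|\le d_i$ and $\sum|b_i|v_i\le D$. Use $\xi_i=\bar q\gamma b_i/(34E_i)$ in the first $E_i$ epochs of item $i$, and $\xi_i=0$ afterwards. Then $|\xi_i|\le\gamma/34$. Epochs are independent, so Markov's inequality gives

$$\mathbb P\Big[\sum_ib_i(\hat v_i-v_i)\ge\gamma D\Big]\le\exp\Big(-\frac{\bar q\gamma^2D}{34}+\frac{17\bar q\gamma^2D}{34^2}\Big)=e^{-\bar q\gamma^2D/68}.$$

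For (b), replace $\gamma$ by $\min\{\gamma,1/2\}$, take $b_i=\pm1/(2\bar v_i)$ on the $k$ items and $D=k/2$, and sum over the signs. For (c), take $b_i=\pm K(r_i-\theta)$ on $S^*$, with a common sign, and $D=K$. $\square$

From now on we work on $\mathcal E$. Put $\epsilon=\exp(-\kappa^2Q/(544H_1))$. Since $H_1\ge N$,

$$\text{the probability in Lemma 3(b) is at most }2^k\epsilon\ \text{ whenever }\ kq\gamma^2\ge\kappa^2Q/H_1.\tag{5}$$

#### Correctness and Probability of Revenue-EST

**Lemma 4.** *Let $n=32K4^s$ and $\sigma=\sqrt{n/H_1}$. Suppose that $S^*\subseteq A$, $|A|\le n$ and $|t-\theta|\le\sigma/20$. Except with probability $O(N\log N)\,\epsilon$, Revenue-EST$(A,s,t)$ returns a value within $\sigma/40$ of $\theta$.*

*Proof.* Step $a$ has $O(a)$ classes, so $|L_a|$ and $|L_{a-1}|$ are both $O(a\ell_a)$. The choice of $J$ gives $\ell_a\ge32K$ and $k_a\le14K\le\ell_a/2$.

*Good events.* Put $\sigma_a=\sigma2^{-a}=\sqrt{\ell_a/H_1}$ and $\gamma_a=\kappa K\sigma_a$. An *outlier* at step $a$ is an item of $L_{a-1}$ that is not $\gamma_a$-accurate. By (5), any $k_a$ fixed items are all outliers with probability at most $2^{k_a}\epsilon$. We require four events at step $a$, writing $k=k_a$.

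1. *All items of $L_{a-1}$ are $\sqrt k\gamma_a$-accurate.* By (5), this fails with probability at most $2N\epsilon$.
2. *There are fewer than $\ell_a/2$ outliers.* Apply Markov's inequality to the number of $k$-sets of outliers. The failure probability is at most $2^k\epsilon\binom{|L_{a-1}|}{k}\big/\binom{\ell_a/2}{k}\le(Ca)^k\epsilon$.
3. *Fewer than $k$ outliers belong to $S^*$.* This fails with probability at most $(2K)^k\epsilon$.
4. *Fewer than $k$ outliers are drawn into $P$ at this step.* Given the estimates, $k$ fixed items are all drawn with probability at most $(K/\ell_a)^k$. So this fails with probability at most $(2K|L_{a-1}|/\ell_a)^k\epsilon\le(CaK)^k\epsilon$.

If $k=1$, event 1 implies the others. Otherwise $2\le K\le\log N$, and then $(CaK)^k=e^{O(\log^4K)}=O(N)$. Each step therefore fails with probability $O(N)\epsilon$.

We also require that all items of $P$ be $\kappa\sigma$-accurate in the last call. By (5), this fails with probability at most $2N\epsilon$. Assume from here on that all these events hold.

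*Substitutes.* Items of $S^*$ may be dropped from the lists. In the order in which they are dropped, assign to each such item $i$ a distinct substitute $j\notin S^*$, taken from the $K$ items drawn from its class at that step.

This is always possible. Each of the other members of $S^*$, of which there are at most $K-1$, rules out at most one drawn item: itself if it is still kept, and its substitute otherwise. Replacing the dropped items by their substitutes turns $S^*$ into a set $S'\subseteq P$ with $|S'|\le K$.

*The loss from one substitution.* Suppose $i$ is dropped at step $a$ and has substitute $j$. Estimates below are those of step $a$. Any kept item $l\notin S^*$ in the same class has $|\hat v_i-\hat v_l|\le\kappa(\hat v_j+2^{-a})$. If $i$ and $l$ are $\gamma$-accurate, Lemma 2(b) gives

$$\eta_i-\eta_l\le8\gamma/K+\kappa\sigma_a+\kappa\sigma\hat v_j.\tag{6}$$

By events 3 and 4, fewer than $2k_a$ pairs $(i,j)$ at step $a$ contain an outlier. For these pairs, event 1 and (6) give

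$$\eta_i-\eta_j\le9\kappa\sqrt{k_a}\,\sigma_a+\kappa\sigma\hat v_j.$$

Now suppose neither $i$ nor $j$ is an outlier. By (4), at most $K+\ell_a/4<\ell_a/2$ items have score at least $\lambda-\sigma_a/2$. By event 2, the $\ell_a$ kept items of the class therefore include a non-outlier $l$ with $\eta_l<\lambda-\sigma_a/2$. Applying (6) to $l$ yields

$$\sigma_a/2\le9\kappa\sigma_a+\kappa\sigma\hat v_j,$$

so $\sigma_a\le4\kappa\sigma\hat v_j$. Applying (6) to $j$ now gives $\eta_i-\eta_j\le2\kappa\sigma\hat v_j$.

*The total loss.* We have $\hat v_j\le\frac32(v_j+1/K)$ and $\sum_ak_a^{3/2}2^{-a}\le\sum_{a\ge1}a^52^{-a}=1082$. Summing over the substitutions,

$$\theta-\sum_{j\in S'}\eta_j\le3\kappa\sigma\,(1+V(S'))+18\cdot1082\,\kappa\sigma.$$

By (2), the left side equals $(1+V(S'))(\theta-R(S',\mathbf v))$. Hence $0\le\theta-\theta(\mathbf v,P)\le19479\,\kappa\sigma$. By Lemma 2(a), the last call adds an error of at most $2\kappa\sigma$. The total is below $\sigma/40$. $\square$

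#### Correctness and Probability of the Elimination Rounds

We claim that, outside the failure events, round $s$ starts with

$$S^*\subseteq A,\qquad|A|\le n,\qquad|t-\theta|\le\sigma/20,\qquad\text{where }\sigma=\sqrt{n/H_1}.$$

By (5), all items are $\kappa\sqrt{N/H_1}$-accurate in the initial call, except with probability $2N\epsilon$. Lemma 2(a) then gives the claim for $s=s_0$.

In the first call of round $s$, all items are $\kappa K\sigma$-accurate except with probability $2N\epsilon$. Suppose that some $i\in S^*$ is then eliminated. By (3) and Lemma 2(b), all $n/4$ kept items have score at least

$$\lambda-8\kappa\sigma-\sigma/5\ge\lambda-\sigma/4.$$

Now (4) gives $n/4\le K+n/16$, which is false because $n\ge128K$. So $S^*$ survives. Since $\sigma$ halves from one round to the next, Lemma 4 completes the induction.

There are at most $\log N$ rounds. Except with probability $O(N^2)\epsilon$, we therefore reach the final call with $S^*\subseteq A$ and $|A|\le32K$.

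#### Correctness and Probability of the Final Selection

Let $g$ be the smallest of all the gaps $\Delta_i$ and $\Gamma_i$, so that $g^{-2}\le\max\{H_1,H_2\}$. By Lemma 3, except with probability $CK(e^{-cQ'g^2}+e^{-cQ/N})$, all items of $A$ are $(Kg/32)$-accurate and

$$\Big|\sum_{i\in S^*}(\hat v_i-v_i)(r_i-\theta)\Big|\le g/8.$$

Put $t^*=R(S^*,\hat{\mathbf v})$. By (2), $|t^*-\theta|\le g/8$. Hence $r_j>t^*$ exactly when $r_j>\theta$.

Suppose that $j\in A\setminus S^*$ has $r_j>\theta$. Then $|S^*|=K$, and $\eta_i-\eta_j\ge g$ for all $i\in S^*$. The bound in Lemma 2(b) is at most $g/4+g/2<g$, so $j$ ranks strictly below every member of $S^*$ at $t^*$.

It follows that $\mathrm{Top}(\hat{\mathbf v},A,t^*)=S^*$. By (2), $F_{\hat{\mathbf v}}(t^*)=t^*$. So $t^*=\theta(\hat{\mathbf v},A)$, and the algorithm returns $S^*$.

#### The Budget

We count epochs with Lemma 3, leaving out the common factor $14K/m$. These counts hold on every run.

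In round $s$, the values of $|B|+K$ sum to $O(n)$ over all calls. The $Q/N$ parts of the parameters $\bar q$ therefore cost $O(Q)$ over the whole algorithm. The remaining costs in round $s$ are as follows.

- The elimination call costs $O(Q/K^2)$.
- The loop of Revenue-EST costs $O(Q/K^2)\sum_{a\le J}a/k_a$. If $K\le\log N$, this is $O(Q/K^2)$. Otherwise it is $O(Q\log^2K/K^2)$, and since there are at most $\log N<K$ rounds, these costs total $O(Q)$.
- The reserve satisfies $|P|+K=O((J+1)^2n4^{-J})$. Its call costs $O(Q4^{-2J/3})=O(Q/K^2+Q4^{-2s/3})$.

The initial and final calls cost $O(Q)$ and $O(Q')$. Restoring the common factor, the total number of epochs is $O(\rho Q+Q'K/m)=O(c_0T)$.

Choose $c_0$ so that there are at most $T/20$ epochs and Calibrate takes at most $T/2$ steps. By Lemma 3(a) and the Chernoff bound, the remaining steps complete all the epochs except with probability $Ce^{-cT}$.

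Adding the failure probabilities, and using $Q'\ge Q$ and $H_1\ge N$, proves Theorem 1. $\square$

**Remarks.** Revenue-EST may lose optimal items from its lists, because it only has to preserve the optimal revenue approximately. Tolerating a few outliers is what keeps it cheap: with $k_a\equiv1$, our count would multiply the $\log N$ term of $\rho$ by $\log^2K$. We have not tried to optimize the constants, which are large.

## 5 Discussion on Lower Bound

We prove the lower bounds for the larger quantities $\bar H_1$ and $\bar H_2$, which makes them stronger.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $N>K\ge m\ge1$ and $\beta>0$.*

*(a) There is a finite family of instances, each with $\bar H_2\le\beta H_1$, such that for every $T$, every $m$-algorithm satisfies on one of them*

$$e_T\ge\tfrac14\exp\big(-CT/(\rho\bar H_1)\big).$$

*(b) If $K\ge2$, there are two instances, each with $\bar H_1\le\beta H_2$, such that for every $T$, every $m$-algorithm satisfies on one of them*

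$$e_T\ge\tfrac14\exp\big(-CmT/(K\bar H_2)\big).$$

*Proof.* We use a standard change of measure. Let $T_i$ count the steps at which item $i$ is offered, so that $\sum_iT_i\le mT$.

**Lemma 5.** *Let $\mathbf v$ and $\mathbf v'$ be instances with the same rewards. If an event has probability at least $1/2$ under $\mathbf v$, then under $\mathbf v'$ it has probability at least $\frac14e^{-2D}$, where*

$$D=\sum_i\mathbb E_{\mathbf v}[T_i]\,\frac{(v_i-v_i')^2}{v_i'}.$$

*Proof.* Consider one offer of $S$, with total preferences $V$ and $V'$. By $\log x\le x-1$, the Kullback–Leibler divergence between the two choice distributions satisfies

$$(1+V)\,\mathrm{KL}=\sum_{i\in S}v_i\log\frac{v_i}{v_i'}+(1+V)\log\frac{1+V'}{1+V}\le\sum_{i\in S}\frac{(v_i-v_i')^2}{v_i'}.$$

By the chain rule [Lattimore and Szepesvári, 2020, Lemma 15.1], the divergence between the two full runs is at most $D$. If the event has probabilities $p\ge1/2$ and $p'$, data processing gives $D\ge p\log(1/p')-\log2$. $\square$

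**The logarithmic term.** We adapt the family of [Carpentier and Locatelli, 2016], with preferences of order $1/K$ as in [Chen and Wang, 2018]. All rewards equal $1$. There are $K-1$ *anchors* of preference $1/K$, and $n=N-K+1$ *contenders*. Let $0<\delta\le1/(2N)$.

- In instance $1$, contender $l\in[n]$ has preference $(1-(l-1)\delta)/(2K)$.
- Instance $j\in\{2,\dots,n\}$ differs only in that contender $j$ has preference $(1+(j-1)\delta)/(2K)$.

In every instance $j$, the optimal assortment consists of the anchors and contender $j$, and $1-\theta\ge1/2$. So $\bar H_2\le4N$, while $H_1\to\infty$ as $\delta\to0$.

For $j\ge2$, the gap $\Delta$ is at least $1/(4K)$ for an anchor, $(j-1)\delta/(4K)$ for contender $j$, and $(j+l-2)\delta/(4K)$ for contender $l\ne j$. Hence

$$\bar H_1\le16K^3+\frac{48K^2}{(j-1)\delta^2}\le\frac{64K^2}{(j-1)\delta^2}.$$

If the error on instance $1$ exceeds $1/2$, we are done. Otherwise, since $\sum_{j=2}^n1/(j-1)\ge\log n$, some $j\ge2$ has $\mathbb E[T_j]\le mT/((j-1)\log n)$ under instance $1$. Apply Lemma 5 to the event that the algorithm returns the optimum of instance $1$. Here $D\le2(j-1)^2\delta^2\,\mathbb E[T_j]/K$, so on instance $j$

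$$e_T\ge\tfrac14\exp\Big(-\frac{256\,KmT}{\bar H_1\log n}\Big).\tag{7}$$

**The term $K/m$.** Let $K\ge2$. As in the uncapacitated lower bound of [Agrawal *et al.*, 2019], we make the status of one item depend on the preferences of others. We spread those preferences over $K-1$ items. For $\mu\in\{0,1/(60K)\}$, take the following pairs $(r_i,v_i)$:

- $K-1$ anchors $(1,\,W/(K-1))$;
- an item $x=(\frac13+2\mu,\,\frac12)$;
- if $\mu>0$, an item $y=(\frac13+4\mu,\,\frac14)$;
- all remaining items $(\frac14,\frac14)$.

Let $\theta_\pm=\frac13\pm\delta$, with $\delta$ sufficiently small. Scores evaluated at $\theta_\pm$ are $\mu\mp\delta/2$ for $x$, $\mu\mp\delta/4$ for $y$, and $-1/48\mp\delta/4$ for the remaining items. Let $z_\pm$ be the maximum of $0$ and the scores of the non-anchor items present. Define two instances by

$$W_\pm=\frac{\theta_\pm-z_\pm}{1-\theta_\pm}.$$

Each anchor then has score $(\theta_\pm-z_\pm)/(K-1)>z_\pm$. By Lemma 1, the optimal revenues are indeed $\theta_\pm$. Moreover $W_\pm\in[0.4,0.6]$ and $|W_+-W_-|=O(\delta)$. In Lemma 5 we therefore have $D=O(mT\delta^2/K)$.

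If $\mu=0$, item $x$ is optimal only in the minus instance. Here $\Gamma_x=\delta$, and every other gap $\Delta_i$ or $\Gamma_i$ has a positive limit as $\delta\to0$. So $\bar H_2\sim H_2\sim\delta^{-2}$ while $\bar H_1$ stays bounded. Lemma 5 gives (b).

If $\mu>0$, the anchors are joined by $y$ in the plus instance and by $x$ in the minus instance. Here $\Delta_x=\Delta_y=\delta/4$, and every other gap has a positive limit. So $\bar H_1\sim H_1\sim32\delta^{-2}$ while $\bar H_2$ stays bounded. By Lemma 5, one of the two instances has

$$e_T\ge\tfrac14\exp\big(-CmT/(K\bar H_1)\big).\tag{8}$$

Finally, $N\le Kn$ gives $\rho\le2K/m+(\log n)/(Km)$. For $K\ge2$, part (a) follows from (8) or (7), according to which term is larger. For $K=1$ we have $\rho\le3\log n$, and (7) suffices. $\square$

**Corollary 1.** *Fix $N>K\ge m$ and $\alpha_1,\alpha_2>0$. Suppose that a sequence of $m$-algorithms satisfies, on each instance,*

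$$e_T\le e^{o(T)}\big(e^{-T/(\alpha_1H_1)}+e^{-T/(\alpha_2H_2)}\big).$$

*Then $\alpha_1\ge\rho/C$, and $\alpha_2\ge K/(Cm)$ if $K\ge2$. The same holds with $\bar H_1,\bar H_2$ in place of $H_1,H_2$.*

*Proof.* Apply Theorem 2 with $\beta=\min\{\alpha_1/\alpha_2,\alpha_2/\alpha_1\}$. The first exponential dominates in family (a), and the second in family (b). In each family, one instance meets the lower bound for infinitely many $T$. Comparing exponents gives the claim. $\square$

The last construction also shows that an item can need further sampling after it is known to be optimal. The first phase of FB-MNL-SAR stops sampling such items, and this breaks (1).

**Proposition 1.** *For $K=2$ and every $N\ge3$, there is an instance with $H_2\le H_1$ on which FB-MNL-SAR has $e_T\ge\frac14\exp(-CT/(NH_1))$ for infinitely many $T$.*

*Proof.* We use the following features of Algorithms 1–3 in [Fang, 2022], for $K=2$ and large $T$.

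- Round one offers each item $\Theta(T/(N\log N))$ times, and at most $T/N$ times. It places intervals of radius $1/16$ around the preference estimates, and derives intervals for $\theta$ and for the scores.
- The item with the largest estimated gap is then removed, and is not offered again in phase one.
- Phase one returns at most two items, and phase two selects a subset of them.

Take the pair of instances above with $\mu=1/120$ and small $\delta$, so that $W_\pm$ is close to $0.4875$. As $T\to\infty$, the first-round estimates converge in probability. Direct substitution shows that, with probability tending to one, the interval for $\theta$ lies in $[0.30,0.36]$. The anchor's score interval then lies above $0.25$, and all other score intervals lie in $[-0.05,0.05]$. The anchor's estimated gap exceeds $0.2$, while the others are at most $0.1$. So the anchor is removed first.

Consider the procedure that runs only phase one, and halts after round one unless the anchor is removed. It offers the anchor at most $T/N$ times. For large $T$, either FB-MNL-SAR has error at least $1/4$ on the plus instance, or this procedure returns $\{\text{anchor},y\}$ there with probability at least $1/2$.

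In the second case, Lemma 5 shows that it returns the same set on the minus instance with probability at least $\frac14e^{-CT\delta^2/N}$. Item $x$ is then lost, so FB-MNL-SAR errs. Since $\delta^2=O(1/H_1)$, one of the two instances has the stated error for infinitely many $T$. $\square$

[Fang, 2022] assumes that all scores are distinct. Our instances meet this assumption after the rewards are lowered by sufficiently small generic amounts. This changes no choice probability or optimal assortment, and moves the gaps arbitrarily little.

## 6 Conclusions

For the hardness quantities of [Fang, 2022], the factor $K^2\log N$ can be replaced by $\frac Km(1+\frac{\log N}{K^2})$ on $H_1$ and by $\frac Km$ on $H_2$. Both are optimal up to constants, the second for $K\ge2$. In this sense, singleton exploration costs a factor $\Theta(K)$, and the logarithm matters only when $K$ is below about $\sqrt{\log N}$.

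These are worst-case statements about the factors multiplying $H_1$ and $H_2$, and particular instances can be easier. We leave open the sharp constants, and whether a simpler algorithm attains the same order.

## References

[Agrawal *et al.*, 2019] S. Agrawal, V. Avadhanula, V. Goyal, and A. Zeevi. MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research*, 67(5), 2019.

[Balagopalan *et al.*, 2026] K. Balagopalan, Y. Li, Y. Zhao, T. Nguyen, A. Daitche, H. Nassif, and K.-S. Jun. Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. In *ICML*, 2026. arXiv:2602.03972.

[Bubeck *et al.*, 2013] S. Bubeck, T. Wang, and N. Viswanathan. Multiple identifications in multi-armed bandits. In *ICML*, 2013.

[Carpentier and Locatelli, 2016] A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. In *COLT*, 2016.

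[Chen and Wang, 2018] X. Chen and Y. Wang. A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters*, 46(5), 2018.

[Coffman *et al.*, 1980] E. G. Coffman, M. R. Garey, D. S. Johnson, and R. E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM Journal on Computing*, 9(4), 1980.

[Degenne, 2023] R. Degenne. On the existence of a complexity in fixed budget bandit identification. In *COLT*, 2023.

[Even-Dar *et al.*, 2006] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

[Fang, 2022] B. Fang. Fixed-budget pure exploration in multinomial logit bandits. In *IJCAI*, 2022.

[Karnin *et al.*, 2013] Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

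[Karpov and Zhang, 2022] N. Karpov and Q. Zhang. Instance-sensitive algorithms for pure exploration in multinomial logit bandit. In *AAAI*, 2022. arXiv:2012.01499.

[Lattimore and Szepesvári, 2020] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[Lee and Oh, 2026] J. Lee and M. Oh. Optimal design for multinomial logit model with applications to best assortment identification. In *ICML*, 2026. arXiv:2605.25592.

[Rusmevichientong *et al.*, 2010] P. Rusmevichientong, Z.-J. M. Shen, and D. B. Shmoys. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 58(6), 2010.

[Yang, 2021] J. Yang. Fully gap-dependent bounds for multinomial logit bandit. In *AISTATS*, 2021.
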